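\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inv}{inv}

\title{Sharp Transient Laws for the Optimal Damping Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ coupled linear oscillators with fixed positive definite mass and stiffness matrices and an arbitrary real symmetric damping matrix, which may be indefinite. The best exponential decay rate is known to be the geometric mean $\omega_*$ of the natural frequencies. We determine the best decay of the solution operator itself, in the energy norm and up to constants depending on the frequencies. The fastest order of decay is $t^{2m-1}e^{-\omega_*t}$, where $m$ is the least number of symmetric matrices with eigenvalues $\log(\omega_j/\omega_*)$ that add up to zero. For small $\delta$, the least overshoot compatible with the rate $\omega_*-\delta$ has order $\delta^{1/2-m}$. At one prescribed large time $T$, the least norm is $e^{-\omega_*T}(1+\Theta(1/T))$. For log-concave frequency sequences $m$ is determined by two explicit inequalities. For a long uniform chain it equals $\log_2n$ rounded up or down.
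\end{abstract}

\noindent\textbf{Key words.} Optimal damping, transient growth, Jordan blocks, Horn inequalities

\noindent\textbf{MSC codes.} 15A18, 15A42, 70J25

\section{Introduction}

A single oscillator
\[
\ddot x+2\beta\dot x+\omega^2x=0
\]
has its best exponential decay rate at $\beta=\omega$. Its solutions are then $(a+bt)e^{-\omega t}$, so this rate comes with a factor $t$. The slightly weaker damping $\beta=\omega-\delta$ replaces $t$ by the bounded function $\sin(\theta t)/\theta$, where $\theta^2=\omega^2-\beta^2$. The price is an overshoot of order $\delta^{-1/2}$. If only one instant $T$ matters, we can take $\theta=\pi/T$. The state at time $T$ is then exactly $-e^{-\beta T}$ times the initial state.

This paper extends the three observations, with matching lower bounds, to the system
\begin{equation}\label{eq:sys}
M\ddot x+2C\dot x+Kx=0,\qquad x\in\R^n.
\end{equation}
The real symmetric matrices $M$ and $K$ are positive definite and fixed. The damping $C$ ranges over all real symmetric matrices, with no sign restriction. Let $\omega_1\ge\dots\ge\omega_n$ be the natural frequencies, and put
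\[
\omega_*=(\omega_1\cdots\omega_n)^{1/n},\qquad \mu_j=\log(\omega_j/\omega_*).
\]
We write $\Phi_C(t)$ for the solution operator acting on $(x,\dot x)$, and measure it in the energy norm $(x^TKx+\dot x^TM\dot x)^{1/2}$.

Minimizing the largest real part of the characteristic exponents is a problem that goes back at least to Freitas and Lancaster \cite{FL}. Arnold, Gendelman and Zharnitsky proved that the minimum equals $-\omega_*$, first for $n=2$ \cite{AGZ2} and then, using the Weyl--Horn theorem \cite{Horn}, for all $n$ \cite{AGZ}. At the minimum all $2n$ exponents coincide, so their theorem guarantees $\|\Phi_C(t)\|=O(t^{2n-1}e^{-\omega_*t})$. They point out that such polynomial factors are undesirable, and leave open the trade-off between decay rate and initial growth. Multiple eigenvalues are a familiar feature of such minimizers \cite{BLO}. The criterion of average total energy behaves differently and selects modal critical damping \cite{CNRV}.

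\begin{problem}
Given $M$ and $K$, how small can $\|\Phi_C(t)\|$ be made?
\end{problem}

The answer involves one integer. Call $k\ge1$ \emph{admissible} if there are $k$ real symmetric $n\times n$ matrices, each with eigenvalues $\mu_1,\dots,\mu_n$, whose sum is zero. Let
\[
m=\text{the least admissible integer}.
\]
The cyclic permutations of $\diag(\mu_1,\dots,\mu_n)$ show that $m\le n$. Our main result, Theorem~\ref{th:main}, states that the fastest order of decay attainable by any damping is
\[
\|\Phi_C(t)\|\asymp t^{2m-1}e^{-\omega_*t}\qquad(t\to\infty),
\]
and that
\begin{align*}
\inf_C\ \sup_{t\ge0}\ e^{(\omega_*-\delta)t}\|\Phi_C(t)\|&\asymp\delta^{1/2-m}&&(\delta\downarrow0),\\
e^{\omega_*T}\inf_C\|\Phi_C(T)\|-1&\asymp 1/T&&(T\to\infty).
\end{align*}
Here $\asymp$ denotes two-sided bounds with constants depending on the frequencies. The first statement contains the theorem of \cite{AGZ}. The second gives the sharp order of the trade-off asked for there. The third shows that, with damping tuned to a given large time, the norm of the solution operator nearly attains the spectral bound. The integer $m$ can be much smaller than $n$: for a long uniform chain of masses it is within one of $\log_2n$.

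Section~\ref{sec:prelim} describes the optimal damping matrices and recalls two theorems on sums and products of matrices. Section~\ref{sec:method} constructs the damping, proves the main theorem and shows how to compute $m$. Section~\ref{sec:examples} gives examples, Section~\ref{sec:chain} treats the chain, and Section~\ref{sec:disc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

A linear change of coordinates and a rescaling of time reduce \eqref{eq:sys} to the case
\[
M=I,\qquad \omega_*=1,\qquad \det K=1.
\]
They preserve the class of symmetric dampings and the operator norm. We use this normalization in all proofs. The letters $c,c',c_1,\dots$ denote positive constants depending only on the frequencies; the unnumbered ones may change from line to line. We have $\Phi_C(t)=e^{t\cA_C}=e^{-t}e^{tN_C}$, where
\[
\cA_C=\begin{pmatrix}0&I\\-K&-2C\end{pmatrix},\qquad N_C=\cA_C+I .
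\]
Let $\alpha(C)$ be the largest real part of an eigenvalue of $N_C$. The first lemma is a quantitative form of the determinant bound used in \cite{AGZ}.

\begin{lemma}\label{lem:near}
For every $C$ we have $\alpha(C)\ge0$. If $\alpha(C)\le1/2$, then $\|C\|\le c$ and every eigenvalue $z$ of $N_C$ satisfies $|z|^2\le c_1\alpha(C)$.
\end{lemma}

\begin{proof}
Let $\alpha=\alpha(C)$. The eigenvalues $r_j$ of $\cA_C$ satisfy $\prod r_j=\det K=1$ and $|r_j|\ge-\Re r_j\ge1-\alpha$. Hence $\alpha\ge0$. If $\alpha\le1/2$, then $|r_j|\le(1-\alpha)^{1-2n}$, and
\[
|r_j+1|^2=|r_j|^2+2\Re r_j+1\le(1-\alpha)^{2-4n}-1+2\alpha\le c_1\alpha .
\]
The identity $\sum r_j^2=\tr\cA_C^2=4\tr C^2-2\tr K$ then bounds $C$.
\end{proof}

We call $C$ \emph{optimal} if $\alpha(C)=0$. By the lemma, this means that $N_C$ is nilpotent.

\subsection{Optimal damping matrices}

The invertible symmetric matrix
\begin{equation}\label{eq:J}
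J=\begin{pmatrix}2C&I\\I&0\end{pmatrix}
\qquad\text{satisfies}\qquad
J\cA_C=\begin{pmatrix}-K&0\\0&I\end{pmatrix}.
\end{equation}
Thus $\cA_C$ is self-adjoint for the form $[u,w]=u^TJw$, which has signature $(n,n)$. The optimal damping of \cite{AGZ} is built from a unipotent factor of $K$. The next lemma shows that every optimal damping arises in this way. It is an instance of the classical factorization of self-adjoint matrix polynomials \cite{GLR1}, and we give a direct proof.

\begin{lemma}\label{lem:factor}
A damping $C$ is optimal if and only if
\[
2C=A+A^T,\qquad K=A^TA
\]
for a real matrix $A$ with $A-I$ nilpotent. If $A-I$ has nilpotency index $k$, then $N_C$ has nilpotency index $2k$.
\end{lemma}

\begin{proof}
Let $C$ be optimal, and let $\cL\subset\R^{2n}$ be a maximal $N_C$-invariant subspace on which the form vanishes. Suppose that $l=\dim\cL<n$. The space $\cL^\perp/\cL$ carries a form of signature $(n-l,n-l)$ and an induced nilpotent self-adjoint operator $\bar N$. It contains a vector $u\ne0$ with $\bar Nu=0$ and $[u,u]=0$. Indeed, take any nonzero neutral vector if $\bar N=0$, and any nonzero vector of $\ker\bar N\cap\operatorname{im}\bar N$ otherwise. Adjoining $u$ to $\cL$ contradicts maximality. Hence $\dim\cL=n$.

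If $u=(0,v)\in\cL$, then $0=[\cA_Cu,u]=|v|^2$. So $\cL$ is a graph $\{(x,-Ax)\}$. The vanishing of the form gives $2C=A+A^T$. Invariance gives $K=2CA-A^2=A^TA$. On $\cL$ the operator $\cA_C$ acts as $-A$, so $A-I$ is nilpotent.

Conversely, take such an $A$ and put $B=A-I$. In the variables $x$ and $y=\dot x+Ax$ the system reads $\dot x=-Ax+y$, $\dot y=-A^Ty$. Therefore $N_C$ is similar to
\[
\begin{pmatrix}-B&I\\0&-B^T\end{pmatrix}.
\]
The upper right block of the $p$th power of this matrix is $\pm\sum_{i+j=p-1}B^i(B^T)^j$. For $p=2k$ all four blocks vanish. For $p=2k-1$ the upper right block is $\pm B^{k-1}(B^{k-1})^T\ne0$.
\end{proof}

\subsection{Sums and products of matrices}

\begin{theorem}[Klyachko \cite{Kl2}; Alekseev, Meinrenken and Woodward {\cite[Theorem 4.2]{AMW}}]\label{th:amw}
For $\lambda^1,\dots,\lambda^k\in\R^n$ the following are equivalent.
\begin{enumerate}
\item There are Hermitian matrices $H_l$ with eigenvalues $\lambda^l_i$ and $H_1+\dots+H_k=0$.
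\item There are real symmetric matrices with the same properties.
\item There are complex matrices $G_l$ with singular values $\exp\lambda^l_i$ and $G_1\cdots G_k=I$.
\item There are real matrices with the same properties.
\end{enumerate}
\end{theorem}

For $S\subset\{1,\dots,n\}$, let $\inv S$ be the number of pairs $i<j$ with $i\in S$ and $j\notin S$. We need the solution of Horn's problem \cite{Kl1,KT} in the following form.

\begin{theorem}[{\cite[Corollary 6.3.3]{BVW}}]\label{th:horn}
For $k\ge2$ and $0<r<n$ there is a recursively defined list, depending only on $k,r,n$, of tuples $(S_1,\dots,S_k)$ of $r$-element subsets of $\{1,\dots,n\}$, each satisfying
\begin{equation}\label{eq:dim}
\inv S_1+\dots+\inv S_k=r(n-r),
\end{equation}
with the following property. Let $\mu_1\ge\dots\ge\mu_n$ have sum zero. Then there are $k$ Hermitian matrices with spectrum $\mu$ and sum zero if and only if, for all $r$ and all listed tuples,
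\begin{equation}\label{eq:horn}
\sum_{l=1}^k\sum_{i\in S_l}\mu_i\le0 .
\end{equation}
\end{theorem}

\section{Minimal Transient Method}\label{sec:method}

We first select an optimal damping whose Jordan blocks are as short as possible. We then split its multiple root along a vertical line, with equal spacing inside each Jordan block, while keeping $M$ and $K$ fixed.

\subsection{Shortest Jordan blocks}

The following auxiliary fact takes the place of the Weyl--Horn theorem. The use of roots of unity is borrowed from spectral bounds for the chromatic number \cite{WJB}, and the fixed point argument goes back to Serre \cite{Serre}.

\begin{proposition}\label{prop:unip}
An integer $k$ is admissible if and only if there is a real matrix $A$ with $A^TA=K$ and $(A-I)^k=0$.
\end{proposition}

\begin{proof}
For $k=1$ both conditions say that $K=I$, so let $k\ge2$.

Suppose that $A$ exists. In an orthonormal basis adapted to the subspaces $\ker(A-I)^j$, it is block triangular with at most $k$ diagonal blocks, all of them identity matrices. Let $Z$ be the diagonal matrix equal to $e^{2\pi\mathrm ij/k}$ on the $j$th block. Then $ZA$ is block triangular, and its diagonal blocks are scalar matrices given by distinct $k$th roots of unity. Hence $(ZA)^k=I$. The singular values of $ZA$ are $e^{\mu_i}$, so $k$ is admissible by Theorem~\ref{th:amw}.

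Now let $k$ be admissible.

\emph{Step 1. There are a Hermitian matrix $H$ with spectrum $\mu$ and a unitary matrix $Z$ such that}
\begin{equation}\label{eq:cyc}
Z^k=I,\qquad \sum_{j=0}^{k-1}Z^jHZ^{-j}=0 .
\end{equation}
By Theorem~\ref{th:horn}, the ordered vectors $\mu$ for which $k$ is admissible form a rational polyhedral cone. The conclusion of this step is preserved under limits, by compactness, and under scaling. We may therefore assume that $\mu$ is integral.

The set $\mathcal O$ of Hermitian matrices with spectrum $\mu$ is a flag variety, embedded in the projective space of the representation of $GL_n(\mathbb C)$ with highest weight $\mu$. The diagonal action on $\mathcal O^k$ has moment map $H_1+\dots+H_k$. By the Kempf--Ness theorem \cite[Chapter 8]{MFK}, the inclusion of the zero level in the semistable locus identifies
\[
\mathcal Y=\{(H_1,\dots,H_k)\in\mathcal O^k:\ H_1+\dots+H_k=0\}/U(n)
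\]
with the geometric invariant theory quotient of $\mathcal O^k$. This set is nonempty by assumption. It is an irreducible projective variety, and it is unirational because it is the image of an open subset of the rational variety $\mathcal O^k$.

The cyclic shift of the factors commutes with the linearized action, so it induces an automorphism of $\mathcal Y$. This automorphism lifts to the functorial resolution of singularities $\widetilde{\mathcal Y}$ \cite[Chapter 3]{Kollar}. A smooth projective unirational variety has no nonzero holomorphic forms of positive degree \cite{Serre}. Thus the higher cohomology of its structure sheaf vanishes, and the lift has holomorphic Lefschetz number $1$. By the holomorphic Lefschetz theorem \cite[Section 3.4]{GH} the lift has a fixed point. Hence so does the shift on $\mathcal Y$.

We obtain matrices $H_j\in\mathcal O$ with sum zero and a unitary $U$ such that $UH_jU^*=H_{j+1}$, with indices modulo $k$. Then $U^k$ commutes with every $H_j$. Choose a unitary $k$th root $V$ of $U^k$ that is a polynomial in $U^k$. The matrices $H=H_1$ and $Z=UV^{-1}$ satisfy \eqref{eq:cyc}.

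\emph{Step 2. Construction of $A$.} Let $P_1,\dots,P_q$, with $q\le k$, be the spectral projections of $Z$, and let $n_j$ be their ranks. The sum in \eqref{eq:cyc} equals $k\sum_jP_jHP_j$, so $P_jHP_j=0$. Fix $s>\max|\mu_i|$ and put $Q=(H+sI)^{1/2}$. Then
\[
H+sI=\sum_jQP_jQ,
\]
and $QP_jQ$ has the same eigenvalues as $P_jQ^2P_j=sP_j$. Theorem~\ref{th:amw} gives real matrices $G_1,\dots,G_q$ such that $G_j$ has $n_j$ singular values $e^s$ and the others equal to $1$, while $G_1\cdots G_q$ has singular values $e^s\omega_i$.

Write $G_jG_j^T=I+Y_jY_j^T$, where $Y_j$ is a real $n\times n_j$ matrix with $Y_j^TY_j=(e^{2s}-1)I$. Put $F_0=I$, $F_j=G_1\cdots G_j$ and $X_j=F_{j-1}Y_j$. By induction,
\[
F_jF_j^T=I+X_1X_1^T+\dots+X_jX_j^T .
\]
The matrix $X=(X_1,\dots,X_q)$ is square. So $I+X^TX$ has the same eigenvalues $e^{2s}\omega_i^2$ as $I+XX^T=F_qF_q^T$. With $W=(X_1,\dots,X_{j-1})$, the $j$th pivot in the block Gaussian elimination of $I+X^TX$ is
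\begin{align*}
I+X_j^T\bigl(I-W(I+W^TW)^{-1}W^T\bigr)X_j
&=I+X_j^T(I+WW^T)^{-1}X_j\\
&=I+Y_j^TY_j=e^{2s}I .
\end{align*}
Hence $I+X^TX=e^{2s}A^TA$, where $A$ is real and block upper triangular with $q$ identity blocks on the diagonal. Thus $(A-I)^k=0$, and $A^TA$ has the spectrum of $K$. An orthogonal conjugation makes $A^TA=K$.
\end{proof}

Together with Lemma~\ref{lem:factor}, this gives the following.

\begin{corollary}\label{cor:index}
There is an optimal damping $C_0$ with $N_{C_0}^{2m}=0$. No real symmetric $C$ satisfies $N_C^{2m-1}=0$.
\end{corollary}

\subsection{Splitting the multiple root}

\begin{proposition}\label{prop:split}
Let $C_0$ be as in Corollary~\ref{cor:index}. For all sufficiently small $\eps>0$ there is a real symmetric matrix $C_\eps=C_0+O(\eps^2)$ such that
\begin{align}
\|\Phi_{C_\eps}(t)\|&\le c\,\eps^{1-2m}e^{-(1-c_2\eps^2)t}&&\text{for all }t\ge0,\label{eq:all}\\
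\|\Phi_{C_\eps}(t)\|&\le e^{-(1-c_2\eps^2)t}&&\text{for }t=2\pi/\eps.\label{eq:one}
\end{align}
\end{proposition}

\begin{proof}
Decompose $\R^n$ into an orthogonal sum of minimal subspaces invariant under both $C_0$ and $K$. The corresponding subsystems are orthogonal in the energy norm, and $N_{C_0}^{2m}=0$ on each of them. It suffices to treat them one at a time. So we may assume that
\begin{equation}\label{eq:irr}
\text{every symmetric matrix commuting with $C_0$ and $K$ is scalar.}
\end{equation}
Write $\cA=\cA_{C_0}$ and $N=N_{C_0}$, and let $J$ be the matrix \eqref{eq:J} for $C_0$.

\emph{Step 1. A periodic deformation of $N$.} We use the canonical form of a real self-adjoint matrix in an indefinite inner product \cite[Chapter 6]{GLR2}. It splits $\R^{2n}$ into $J$-orthogonal subspaces, each with a basis $e_1,\dots,e_p$ in which
\[
Ne_1=0,\qquad Ne_{j+1}=e_j,\qquad [e_i,e_j]=\sigma\,\delta_{i+j,\,p+1}
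\]
for a sign $\sigma=\pm1$. Here $p\le2m$. On each subspace define
\[
N'e_j=j(p-j)e_{j+1},\qquad D_\eps e_j=\eps^{j-1}e_j ,
\]
with $N'e_p=0$. The weights $j(p-j)$ are invariant under $j\mapsto p-j$, so $N'$ is $J$-self-adjoint. Moreover,
\[
N-\eps^2N'=\eps D_\eps(N-N')D_\eps^{-1}.
\]
On each subspace, $N-N'$ is diagonally similar to $\mathrm i$ times the Sylvester--Kac matrix \cite{TT}. Its eigenvalues there are the distinct numbers $\mathrm i(p-1),\mathrm i(p-3),\dots,\mathrm i(1-p)$. Therefore $e^{\tau(N-N')}$ is $2\pi$-periodic in $\tau$. For $0<\eps\le1$ it follows that
\begin{equation}\label{eq:per}
\sup_{t}\|e^{t(N-\eps^2N')}\|\le c\,\eps^{1-2m},\qquad e^{(2\pi/\eps)(N-\eps^2N')}=I .
\end{equation}

\emph{Step 2. Restoring the mass and the stiffness.} For $(\gamma,\eta)$ near $(1,0)$, the matrix
\[
\cB=-\gamma I+N-\eta N'
\]
is invertible and $J$-self-adjoint. We look for $\gamma$ and a real $2n\times n$ matrix $E$ such that
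\begin{equation}\label{eq:three}
E^TJE=0,\qquad E^TJ\cB E=I,\qquad E^TJ\cB^{-1}E=-K^{-1}.
\end{equation}
These are three equations between symmetric matrices. For $\eta=0$ they are solved by $\gamma=1$ and $E=E_0$, where
\[
E_0=\begin{pmatrix}0\\I\end{pmatrix},\qquad
\cA E_0=\begin{pmatrix}I\\-2C_0\end{pmatrix},\qquad
\cA^{-1}E_0=\begin{pmatrix}-K^{-1}\\0\end{pmatrix}.
\]
We claim that the derivative of the left sides of \eqref{eq:three} with respect to $(E,\gamma)$ is onto at this point. Let a triple $(Y_0,Y_1,Y_2)$ of symmetric matrices be orthogonal to its range for the trace pairing. Varying $E$ gives
\[
J\bigl(E_0Y_0+\cA E_0Y_1+\cA^{-1}E_0Y_2\bigr)=0,
\]
that is, $Y_2=KY_1$ and $Y_0=2C_0Y_1$. Since $Y_0$ and $Y_2$ are symmetric, $Y_1$ commutes with $K$ and $C_0$. By \eqref{eq:irr}, $Y_1=yI$ for a scalar $y$. The derivative in $\gamma$ is
\[
(0,\ -E_0^TJE_0,\ E_0^TJ\cA^{-2}E_0)=(0,\ 0,\ 2K^{-1}C_0K^{-1}).
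\]
Pairing it with $Y_2=yK$ gives $2y\tr(K^{-1}C_0)=0$. But $2\tr(K^{-1}C_0)=-\tr\cA^{-1}>0$, because all eigenvalues of $\cA$ equal $-1$. Hence $y=0$, which proves the claim.

By the implicit function theorem, \eqref{eq:three} has a solution $E=E_0+O(\eta)$, $\gamma=1+O(\eta)$ for all small $\eta$. Take $\eta=\eps^2$ and define
\[
R=\bigl(-\cB^{-1}EK,\ E\bigr)=I+O(\eps^2),\qquad
C_\eps=\tfrac12KE^TJ\cB^{-2}EK=C_0+O(\eps^2).
\]
The matrix $C_\eps$ is real and symmetric. From \eqref{eq:three} and $\cB^TJ=J\cB$ we get
\[
R^TJR=\begin{pmatrix}2C_\eps&I\\I&0\end{pmatrix},\qquad
R^TJ\cB R=\begin{pmatrix}-K&0\\0&I\end{pmatrix}.
\]
Comparison with \eqref{eq:J} shows that $R^{-1}\cB R=(R^TJR)^{-1}R^TJ\cB R=\cA_{C_\eps}$. Thus
\[
\Phi_{C_\eps}(t)=e^{-\gamma t}R^{-1}e^{t(N-\eps^2N')}R,\qquad \gamma\ge1-c_2\eps^2 .
\]
Now \eqref{eq:per} gives \eqref{eq:all}. It also gives $\Phi_{C_\eps}(2\pi/\eps)=e^{-2\pi\gamma/\eps}I$, which implies \eqref{eq:one}.
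\end{proof}

\subsection{The main theorem}

For the lower bounds we recover powers of a matrix from its exponential.

\begin{lemma}\label{lem:interp}
Let $X$ be a $d\times d$ matrix with spectrum in the closed unit disc, and let $p\ge1$ be an integer. Then, in any norm,
\[
\|X^p\|\le c(d,p)\max_{0\le j<d}\|e^{jX}\| .
\]
\end{lemma}

\begin{proof}
The function $f(w)=(\log w)^p$, with the principal logarithm, is holomorphic near the compact set $\{e^z:|z|\le1\}$, and $X^p=f(e^X)$. Hence $X^p=\sum_{j<d}a_je^{jX}$, where $\sum a_jw^j$ is the Hermite interpolation polynomial of $f$ at the $d$ eigenvalues of $e^X$. Its coefficients depend continuously on the nodes, so they are bounded in terms of $d$ and $p$.
\end{proof}

\begin{theorem}\label{th:main}
Let $M$ and $K$ be positive definite, and let $C$ range over all real symmetric matrices. There are positive constants $c,c',\delta_0,T_0$, depending only on the natural frequencies, such that the following hold.
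\begin{enumerate}
\item[(a)] Every $C$ satisfies
\[
\liminf_{t\to\infty}\ t^{1-2m}e^{\omega_*t}\|\Phi_C(t)\|>0,
\]
and some $C_0$ satisfies $\|\Phi_{C_0}(t)\|\le c'(1+t)^{2m-1}e^{-\omega_*t}$ for all $t\ge0$.
\item[(b)] For $0<\delta\le\delta_0$,
\[
c\,\delta^{1/2-m}\le\inf_C\ \sup_{t\ge0}\ e^{(\omega_*-\delta)t}\|\Phi_C(t)\|\le c'\,\delta^{1/2-m}.
\]
\item[(c)] For $T\ge T_0$,
\[
1+\frac cT\le e^{\omega_*T}\inf_C\|\Phi_C(T)\|\le1+\frac{c'}T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\alpha(C)>0$, then $\|e^{tN_C}\|\ge e^{\alpha(C)t}$. If $\alpha(C)=0$, then $e^{tN_C}$ is a polynomial in $t$. By Corollary~\ref{cor:index} its degree is at least $2m-1$, with equality for $C_0$.

(b) The upper bound is \eqref{eq:all} with $c_2\eps^2=\delta$. For the lower bound, we first note that there are $\delta_0\in(0,1/2]$ and $c_3>0$ such that
\begin{equation}\label{eq:compact}
\alpha(C)\le\delta_0\quad\Longrightarrow\quad\|N_C^{2m-1}\|\ge c_3 .
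\end{equation}
Otherwise there would be a sequence of dampings with $\alpha(C)\to0$ and $N_C^{2m-1}\to0$. It is bounded by Lemma~\ref{lem:near}, and any limit point contradicts Corollary~\ref{cor:index}.

Suppose that $\|e^{tN_C}\|\le\Gamma e^{\delta t}$ for all $t\ge0$, where $\delta\le\delta_0$. Then $\alpha(C)\le\delta$. Put $h=(c_1\delta)^{-1/2}$. By Lemma~\ref{lem:near}, the spectrum of $hN_C$ lies in the closed unit disc. Lemma~\ref{lem:interp} and \eqref{eq:compact} give
\[
c_3h^{2m-1}\le\|(hN_C)^{2m-1}\|\le c\,\Gamma e^{2n\delta h}\le c'\,\Gamma .
\]
This is the required bound on $\Gamma$.

(c) The upper bound is \eqref{eq:one} with $\eps=2\pi/T$. For the lower bound, let $T$ be large and suppose that $\|e^{TN_C}\|\le1+1/(c_1T)$. Then $\alpha(C)\le1/(c_1T^2)$. By Lemma~\ref{lem:near}, the spectrum of $TN_C$ lies in the closed unit disc. Since $\|e^{TN_C}\|\le2$, Lemma~\ref{lem:interp} with $p=1$ gives $T\|N_C\|\le c$. On the other hand $N_C(x,0)=(x,-Kx)$, so $\|N_C\|\ge1$. This is impossible for $T>c$.
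\end{proof}

\subsection{Computing the exponent}

Theorem~\ref{th:horn} decides admissibility by finitely many inequalities, but the list grows quickly with $n$. In many cases it can be avoided. For integers $b\ge1$ with $kb\le n$, consider the condition
\begin{equation}\label{eq:kb}
\bigl(\omega_1\cdots\omega_{(k-1)b}\bigr)\bigl(\omega_{n-b+1}\cdots\omega_n\bigr)\ge\omega_*^{\,kb}.
\end{equation}
For $b=1$ it has the form of Hoffman's bound for the chromatic number \cite{Hoffman}, applied to $-\mu$.

\begin{theorem}\label{th:m}
Assume that the frequencies are not all equal.
\begin{enumerate}
\item[(a)] Every admissible $k$ satisfies \eqref{eq:kb} for $1\le b\le n/k$.
\item[(b)] If $\omega_j^2\ge\omega_{j-1}\omega_{j+1}$ for $1<j<n$, then $m$ is the least $k\in\{2,\dots,n\}$ for which \eqref{eq:kb} holds with both $b=1$ and $b=\lfloor n/k\rfloor$.
\item[(c)] Let $D=\min_y\frac1n\sum_j|\mu_j-y|$. Then $m\le\lceil2(\mu_1-\mu_n)/D\rceil$.
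\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma_+(u)$ and $\Sigma_-(u)$ be the sums of the $u$ largest and the $u$ smallest $\mu_j$, interpolated linearly between integers. Put
\[
g(u)=\Sigma_-(u)+\Sigma_+((k-1)u),\qquad 0\le u\le n/k.
\]
Then \eqref{eq:kb} reads $g(b)\ge0$, and $g(0)=g(n/k)=0$.

(a) Let $H_1+\dots+H_k=0$, each term having spectrum $\mu$. Choose a subspace of dimension $kb$ that contains, for every $l$, orthonormal eigenvectors for the $b$ smallest eigenvalues of $H_l$. By Ky Fan's maximum principle, the compression of each $H_l$ to this subspace has trace at most $g(b)$. These traces add up to zero, so $g(b)\ge0$.

(b) In view of (a), it remains to show that the two inequalities make $k$ admissible. The sequence $\mu_j$ is concave. Hence the increments
\[
g(b)-g(b-1)=\mu_{n+1-b}+\sum_{l=1}^{k-1}\mu_{(k-1)(b-1)+l}
\]
form a concave sequence in $b$. Its first term $g(1)$ is nonnegative, so once an increment is negative, all later ones are negative. Since $g(\lfloor n/k\rfloor)\ge0$, it follows that $g\ge0$ at all integers of $[0,n/k]$. Between consecutive integers $\Sigma_-$ is affine and $\Sigma_+$ is concave, so $g$ is concave there. Using $g(n/k)=0$ for the last interval, we conclude that $g\ge0$ on $[0,n/k]$.

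Fix $0<r<n$, and put
\[
s=n-r,\qquad u=s/k,\qquad b=\lfloor u\rfloor<s,\qquad \theta=(\mu_{s-b}-\mu_{n-b})/r .
\]
The concave sequence $\mu_i+\theta i$ takes equal values at $i=s-b$ and $i=n-b$. Its sum over $r$-element sets is therefore maximized by the interval $S^*=\{s-b+1,\dots,n-b\}$. For $r$-element sets, $\inv S+\sum_{i\in S}i$ is constant, and $\inv S^*=rb$. Hence every such $S$ satisfies
\begin{align*}
\sum_{i\in S}\mu_i-\theta\inv S
&\le-\Sigma_-(b)-\Sigma_+(s-b)-\theta rb\\
&=-\Sigma_-(u)-\Sigma_+(s-u)-\theta ru=-g(u)-\theta ru .
\end{align*}
The first equality holds because $-\Sigma_-(v)-\Sigma_+(s-v)$ has slope $\theta r$ for $b\le v\le b+1$. Now sum over a tuple satisfying \eqref{eq:dim}. The terms containing $\theta$ cancel, since $kru=r(n-r)$. The left side of \eqref{eq:horn} is thus at most $-kg(u)\le0$, and $k$ is admissible by Theorems~\ref{th:horn} and~\ref{th:amw}.

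(c) Let $|S|=r$ with $0<r<n$, and choose $i\in S$ and $j\notin S$ independently and uniformly. For $y\in\R$, let $p$, $q$ and $f$ be the fractions of indices with $\mu$-value above $y$ in $S$, in its complement and in $\{1,\dots,n\}$. Then $f$ lies between $p$ and $q$. The probability that exactly one of $\mu_i,\mu_j$ exceeds $y$ is
\[
\tfrac12-2(p-\tfrac12)(q-\tfrac12)\ge\tfrac12-|f-\tfrac12|=\min(f,1-f).
\]
The integral of $\min(f,1-f)$ over $y$ is the mean deviation from the median, which is $D$. Hence $\mathbb E|\mu_i-\mu_j|\ge D$, and
\[
\frac{n}{r(n-r)}\sum_{l\in S}\mu_l=\mathbb E(\mu_i-\mu_j)
=2\,\mathbb E(\mu_i-\mu_j)_+-\mathbb E|\mu_i-\mu_j|
\le\frac{2(\mu_1-\mu_n)\inv S}{r(n-r)}-D .
\]
Summing over a tuple satisfying \eqref{eq:dim}, we obtain \eqref{eq:horn} whenever $kD\ge2(\mu_1-\mu_n)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Two and three degrees of freedom}

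By definition, $m=1$ exactly when all frequencies are equal. Similarly, $m\le2$ exactly when $\mu$ and $-\mu$ agree up to order, that is, when
\begin{equation}\label{eq:recip}
\omega_j\omega_{n+1-j}=\omega_*^2\qquad\text{for all }j .
\end{equation}
For two distinct frequencies, the best decay is therefore $t^3e^{-\omega_*t}$, and the least overshoot at rate $\omega_*-\delta$ has order $\delta^{-3/2}$. For three frequencies that are not all equal, the same holds if $\omega_2^2=\omega_1\omega_3$. Otherwise $m=3$, and the orders are $t^5e^{-\omega_*t}$ and $\delta^{-5/2}$.

\subsection{Optimal dampings with different decay}

The matrices
\[
A_1=\begin{pmatrix}1&0&0\\1&1&0\\1/2&1&1\end{pmatrix},\qquad
A_2=\begin{pmatrix}1&0&0\\0&1&0\\3/2&0&1\end{pmatrix}
\]
both have singular values $2,1,\frac12$. Indeed, in each case $A^TA$ has determinant $1$, and both it and its inverse have trace $21/4$. After orthogonal conjugation they give two optimal dampings for $K=\diag(4,1,\frac14)$. The nilpotency indices of $A_1-I$ and $A_2-I$ are $3$ and $2$. By Lemma~\ref{lem:factor}, the first system decays like $t^5e^{-t}$ and the second like $t^3e^{-t}$.

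\subsection{The range of the exponent}

Frequencies in a nonconstant geometric progression satisfy \eqref{eq:recip}, so $m=2$ however large $n$ is. At the other extreme, suppose that $\omega_{n-1}>\omega_*>\omega_n$. For $k<n$, condition \eqref{eq:kb} with $b=1$ says that $\mu_k+\dots+\mu_{n-1}\le0$, which is false. Hence $m=n$, and for these frequencies the factor $t^{2n-1}$ cannot be avoided at the optimal rate.

\section{Mechanical applications}\label{sec:chain}

Consider the chain studied in \cite{AGZ}: $n$ unit masses are joined to their neighbors, and to two walls, by unit springs. Any symmetric damping is allowed. Here
\[
\omega_j=2\cos\frac{j\pi}{2(n+1)},\qquad \omega_*=(n+1)^{1/(2n)} .
\]

\begin{corollary}
For the uniform chain and all sufficiently large $n$,
\[
\lfloor\log_2n\rfloor\le m\le\lceil\log_2n\rceil .
\]
\end{corollary}

\begin{proof}
We have $\omega_j<2$, $\omega_n<\pi/n$ and $\omega_*>1$. So \eqref{eq:kb} with $k=m$ and $b=1$ gives $2^{m-1}\pi/n>1$. Hence $m>\log_2n-1$.

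Since $\log\cos$ is concave, Theorem~\ref{th:m}(b) applies. Take $k=\lceil\log_2n\rceil$. As $n\to\infty$,
\[
\frac{\omega_1\cdots\omega_{k-1}\,\omega_n}{\omega_*^k}=(1+o(1))\frac{2^{k-1}\pi}{n}\ge\frac\pi2+o(1),
\]
so \eqref{eq:kb} holds for $b=1$. For $b=\lfloor n/k\rfloor$, any frequency missing from the left side of \eqref{eq:kb} has index $j>(k-1)b=n-o(n)$. These frequencies tend to zero, so they are smaller than $\omega_*$. The product of all frequencies is $\omega_*^n$, and therefore \eqref{eq:kb} holds for this $b$ too.
\end{proof}

Thus the best polynomial factor for the chain has degree $2\log_2n+O(1)$, in place of the degree $2n-1$ guaranteed by the multiplicity of the root. The overshoot exponent in Theorem~\ref{th:main}(b) is $\log_2n+O(1)$.

\section{Discussion and open problems}\label{sec:disc}

As in \cite{AGZ}, the damping in this paper may be indefinite. The lower bounds of Theorem~\ref{th:main} remain valid in any smaller class of symmetric dampings. The upper bounds hold among positive definite dampings whenever $C_0$ can be chosen positive definite, because $C_\eps\to C_0$. For example, suppose that \eqref{eq:recip} holds and $\omega_1<(1+\sqrt2)\,\omega_*$. Pairing mode $j$ with mode $n+1-j$ and using the $2\times2$ matrices of \cite{AGZ2}, with critical damping on any mode of frequency $\omega_*$, gives such a $C_0$. We do not determine the sharp laws under a positivity constraint in general.

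Our proof that $C_0$ exists uses a fixed point theorem, so unlike the construction in \cite{AGZ} it is not an algorithm. A finite procedure producing Jordan blocks of size at most $2m$ would be useful. Once $C_0$ is known, $C_\eps$ is obtained from the system \eqref{eq:three}, which has full rank on each irreducible subsystem.

Finally, the constants in Theorem~\ref{th:main} depend on all the frequencies, and no uniformity in $n$ is claimed. Their sharp values, and their growth with $n$ for the chain, are left open.

\end{document}
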